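\documentclass{article}
\usepackage[left=2.25cm, right=2.25cm, top=3.00cm, bottom=2.00cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathds{E}}
\newcommand{\PP}{\mathds{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OMD}{\textsc{PBM-OMD}}
\newcommand{\EXP}{\textsc{PBM-EXP4}}
\allowdisplaybreaks

\title{Adversarial Multiple-Play Bandits with Unknown Position Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

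\begin{abstract}
A system that fills $L$ slots from a catalog of $K$ items observes clicks in which the appeal of an item is multiplied by the visibility of its slot. Visibilities are often treated as known, on the grounds that a page keeps its layout while its content is renewed. We show that the stability of the layout is all that is needed. We consider the Position-based model with unknown examination probabilities, in unknown order, and item parameters chosen by an adversary at every round. We give an efficient algorithm with regret $\tilde O(\sqrt{KG^*})$, where $G^*\le LT$ is the expected number of clicks of the best list over $T$ rounds. This is the guarantee of Exp3 for a single slot, and it removes a factor $\sqrt L$ from earlier bounds. For $K\ge4L$ it is optimal up to logarithms for every layout, even among learners who know the layout and face stationary content. The result extends to switching lists and to ranking policies. It rests on new confidence bounds for adaptively scheduled pairwise comparisons, whose total squared width is nearly linear in $L$.
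\end{abstract}

\section{Introduction}

When a page displays several items at once, the clicks that an item receives reflect where it was put as much as how good it is. The Position-based model (PBM) \cite{craswell} accounts for this by writing the click probability of item $k\le K$ in position $l\le L$ as a product $\kappa_l\theta_k$. Lagr\'ee, Vernade and Capp\'e \cite{lagree} analyzed the resulting bandit problem for constant $\theta$ and known $\kappa$. They justified the second assumption by a difference of time scales: ads are replaced often and page designs seldom. They also asked what can be guaranteed when $\kappa$ is uncertain. Together, these two remarks describe a problem in which $\kappa$ is fixed but must be learned, while $\theta$ keeps moving. This is the problem studied here.

Most later work on unknown position bias keeps $\theta$ constant. Logarithmic, instance-dependent bounds are given in \cite{komiyama,unirank}. In the worst case, and with the order of the positions known, TopRank \cite{toprank} has regret $\tilde O(\sqrt{L^3KT})$, and the method of \cite{features} has regret $\tilde O(L\sqrt{KT})$. These algorithms accumulate evidence that one item is better than another, and such evidence expires when the content changes.

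Algorithms that tolerate changing content treat the $KL$ item-position pairs as unrelated arms \cite{kale,chen22}, and their regret is again of order $L\sqrt{KT}$. A learner who knows $\kappa$ can do better by a factor $\sqrt L$, because a click in one position tells it how the item would have fared in all the others. The same factor separates the recent bounds for known and unknown position effects under multinomial logit choice \cite{chen26}. The general theory of environments with one fixed and one adversarial component \cite{liu} bounds the regret through a complexity coefficient, but it does not evaluate this coefficient for the PBM or provide an efficient algorithm.

The obstacle to learning $\kappa$ on the fly is statistical. Click rates observed at different times cannot be compared, since $\theta$ may have changed in between. Positions must therefore be compared by randomizing within a round. Setting rounds aside for this purpose leads to the usual $T^{2/3}$ trade-off. Using the learner's own randomization costs nothing, but the pairs that get compared then depend on past estimation errors. The standard protection against such adaptivity, a self-normalized confidence ellipsoid \cite{abbasi}, widens every interval by the very factor $\sqrt L$ that we want to save.

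We remove this obstacle and obtain regret $\tilde O(\sqrt{KG^*})$ with no prior information on $\kappa$, where $G^*$ is the reward of the best list. The bound is at most $\tilde O(\sqrt{KLT})$, and it is $\tilde O(\sqrt{KT})$ for lists of any length when $\kappa_l\le 1/l$. Up to logarithmic factors, neither ignorance of the layout nor adversarial content increases the minimax regret, even when both are present.

Section~\ref{sec:model} describes the model and the estimation of the position bias. Section~\ref{sec:lb} proves a lower bound for each layout. Section~\ref{sec:algo} presents the algorithms and the main result, Theorem~\ref{th:omd}. The longer proofs are in the appendices.

\section{Setting and Parameter Estimation}
\label{sec:model}

Let $2\le L\le K$ and let the horizon $T\ge2$ be known. The set $\mathcal A$ of actions consists of the ordered lists of $L$ distinct items. The \emph{layout} $\kappa\in[0,1]^L$ is fixed and unknown. It need not be monotone and may have zero entries. At round $t$, an adversary chooses a hidden vector $\theta(t)\in[0,1]^K$, which may depend on the past. The learner then draws a list $A(t)$ and observes clicks $Z(t)\in\{0,1\}^L$. Given the past, $\theta(t)$ and the learner's random draws, we assume only that
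\[
Z_l(t)\sim\mathcal B\big(\kappa_l\,\theta_{A_l(t)}(t)\big),\qquad l=1,\dots,L,
\]
where $\mathcal B$ denotes the Bernoulli distribution. Clicks of the same round may be dependent, as they are when a user scrolls to a random depth. We write $\E_t$ for the expectation given the past and $\theta(t)$.

Let $N(T)=\sum_{t\le T}\sum_lZ_l(t)$ be the number of clicks collected. The expected regret is
\[
\E[R(T)]=G^*-\E[N(T)],\qquad G^*=\max_{a\in\mathcal A}\E\sum_{t=1}^T\sum_{l=1}^L\kappa_l\theta_{a_l}(t).
\]
Throughout, $C$ is a universal constant whose value may change from line to line, and
\[
\rho=\lceil\log_2L\rceil,\qquad \Lambda=5\log(10KT).
\]

Our information on $\kappa$ will take the form of a \emph{tournament} between positions. At round $t$, a set $V(t)\subset\{1,\dots,L\}$ of players is revealed, with $V(t)\supset V(t-1)$. A family of \emph{matches} is then announced. A match is a pair $\{l,m\}$ of distinct players, and each player takes part in at most two matches per round. Both the players and the matches may depend on the past in any way. Each match is won by $l$, won by $m$, or left undecided. Given the past and the announced family,
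\begin{equation}\label{eq:balance}
\kappa_m\,\PP(l\text{ wins})=\kappa_l\,\PP(m\text{ wins}).
\end{equation}
This is a Bradley--Terry model with an adversarial schedule. We call $V(t)$ \emph{balanced} if $0<\kappa_l\le4\kappa_m$ for all $l,m\in V(t)$.

\begin{theorem}\label{th:calib}
Before the matches of round $t$ are announced, Algorithm~\ref{alg:calib} outputs, for distinct $l,m\in V(t)$, bounds $U_t(l,m)\in(0,4]$ and widths $w_t(l,m)=w_t(m,l)\le14$. Let $W(t)$ be the sum of $w_t(l,m)^2$ over the decided matches of round $t$. With probability at least $1-T^{-4}$, for every $t\le T$ such that $V(t)$ is balanced,
\begin{equation}\label{eq:valid}
0\le U_t(l,m)-\kappa_l/\kappa_m\le w_t(l,m)\quad\text{for all distinct }l,m\in V(t),
\end{equation}
and
\begin{equation}\label{eq:widths}
\sum_{s\le t}W(s)\le\beta\,|V(t)|,\qquad\text{where }\beta=C\rho^{13}\Lambda^2 .
\end{equation}
\end{theorem}

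The important feature of \eqref{eq:widths} is that it is linear in the number of players. The usual ellipsoid argument gives a quadratic bound, with one factor from the radius and one from the elliptical potential. In general linear regression, adaptive designs do inflate the error in a fixed direction by a dimension factor \cite{lattimore23}, and entrywise bounds for the Bradley--Terry model such as \cite{rinaldo} assume a fixed comparison graph. In the language of \cite{kwik}, Theorem~\ref{th:calib} predicts every ratio to accuracy $\epsilon$ while abstaining on only $\tilde O(L/\epsilon^2)$ decided matches.

The construction starts from \eqref{eq:balance}, which says that $\kappa_l$ times the number of losses of $l$ is close to the sum of $\kappa_m$ over the wins of $l$. The error in this relation is a single scalar martingale, so adaptivity does not affect it. Suppose that rough estimates $\tilde\kappa_l$ are available, and set $v_l=\kappa_l/\tilde\kappa_l$. By iterating the relation, each player acquires a known vector $x^l\ge0$ with $\kappa_l\approx\langle x^l,v\rangle$. If $x^l$ and $x^m$ are nearly proportional, the unknown $v$ nearly cancels in the quotient, and we obtain a sharper estimate of $\kappa_l/\kappa_m$. If they are not, mixing them raises an entropy, which can happen only a few times.

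Algorithm~\ref{alg:calib} repeats this sharpening at $J$ levels, with parameters
\[
J=\lceil\log_2T\rceil,\quad \delta=\frac1{14\rho},\quad r_{\max}=\delta^{-3},\quad
\epsilon_j=\frac{2^{-j}}{\rho},\quad \xi_j=\frac{\epsilon_j}{4r_{\max}},\quad D_j=\frac{200\Lambda}{\xi_j^2}.
\]
It maintains growing graphs $\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_J$, initially empty. The \emph{level} of a pair is the largest $j$ such that the pair is an edge of $\Gamma_j$. For each $j\ge1$ and each player $y$ there is a \emph{cluster} $(j,y)$. In each cluster separately, a member $l$ has a rough estimate $\tilde\kappa_l$, a rank $r$, vectors $x^{l,0},\dots,x^{l,r}\in\mathbb R_+^L$, and a current \emph{block} of matches. We write $\nu^{l,r}=x^{l,r}/\|x^{l,r}\|_1$, and $\TV$ denotes the total variation distance. Estimates and vectors are never modified once computed.

\begin{algorithm}[hbt]
\caption{-- Calibration of the positions, round $t$}\label{alg:calib}
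\begin{algorithmic}[1]\small
\STATE Let $\Gamma_0$ be the complete graph on $V(t)$, with $\hat\kappa_0(l,m)=1$ for all pairs.
\FOR{$j=1,\dots,J$}
\STATE \emph{Enroll.} For each $y\in V(t)$ and each $l$ within distance $\rho$ of $y$ in $\Gamma_{j-1}$ that is not yet in cluster $(j,y)$, take a shortest path $y=l_0,\dots,l_s=l$. Add $l$ to the cluster with rank $0$, an empty block, $\tilde\kappa_l=\prod_{i=1}^s\hat\kappa_{j-1}(l_i,l_{i-1})$ and $x^{l,0}=\tilde\kappa_le_l$, where $e_l$ is the $l$-th basis vector.
\STATE \emph{Certify.} For each $\{l,m\}\in\Gamma_{j-1}\setminus\Gamma_j$, look for a cluster $(j,y)$ containing both in which $\TV(\nu^{l,r},\nu^{m,r})\le\delta$, where $r$ is the smaller of their ranks. If there is one, add $\{l,m\}$ to $\Gamma_j$ and set $\hat\kappa_j(l,m)=1/\hat\kappa_j(m,l)=\|x^{l,r}\|_1/\|x^{m,r}\|_1$.
\ENDFOR
\STATE For a pair of level $j$, output $w_t(l,m)=14\cdot2^{-j}$. Output $U_t(l,m)=4$ if $j=0$, and $U_t(l,m)=\min\{4,e^{\epsilon_j}\hat\kappa_j(l,m)\}$ otherwise.
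\STATE \emph{Record.} For each match of level $j-1<J$ and each cluster $(j,y)$ containing both players, file the match in the block of the player of lower rank (of smaller index in case of a tie).
\STATE \emph{Promote.} In each cluster $(j,y)$, consider every member $l$ of rank $r<r_{\max}$ whose block contains $\ell\ge D_j$ losses. List its wins in the block by their opponents $m_1,\dots,m_h$. Give $l$ rank $r+1$, a new empty block, and
$x^{l,r+1}=\frac12x^{l,r}+\frac1{2\ell}\sum_{i=1}^hx^{m_i,r}$.
\end{algorithmic}
\end{algorithm}

The promotion step is well defined because each opponent $m_i$ had rank at least $r$ when the match was filed. A round takes time polynomial in $L$ and $\log T$. Theorem~\ref{th:calib} is proved in Appendix~\ref{app:calib}. Three ingredients come from elsewhere: balance equations underlie spectral ranking \cite{negahban}, the entropy potential is that of the cut-matching game \cite{kkov}, and the radius $\rho$ comes from ball growing \cite{awerbuch}.

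\section{Lower Bound on the Regret}
\label{sec:lb}

This section sets the target for our algorithms by considering the easiest version of the problem. The layout is known, $\theta$ is constant, and clicks are independent.

\subsection{Existing worst-case bounds}

For the flat layout $\kappa=(1,\dots,1)$, a bound of order $\sqrt{KLT}$ is proved in \cite{toprank}. The larger bound $L\sqrt{KT}$ of \cite{chen22} belongs to an adversarial formulation in which the $K\times L$ click matrix is unrestricted, and it does not apply when this matrix has a fixed factor $\kappa$. We adapt the change of measure of \cite{auer} to an arbitrary layout.

\subsection{The construction in three steps}

Assume that $K\ge4L$ and $\kappa\ne0$, and number the positions so that $\kappa_1\ge\dots\ge\kappa_L$.

\paragraph*{Step 1: Choosing a prior adapted to the layout.}
Let $m$ maximize $m\kappa_m$. Since $\kappa_l\le m\kappa_m/l$,
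\begin{equation}\label{eq:m}
m\kappa_m\ge\|\kappa\|_1/(1+\log L).
\end{equation}
Fix $0<\Delta\le s\le1/4$. Draw $\sigma_1,\dots,\sigma_K$ independently from $\mathcal B(m/K)$ and set $\theta_k=s+\Delta\sigma_k$. Expectations in the next two steps include this draw.

\paragraph*{Step 2: Relating the regret to the exposure of the good items.}
Let $y_k(t)$ be the examination probability of the position of item $k$ in $A(t)$, and zero if $k$ is not shown. Set $F_k=(T\kappa_m)^{-1}\sum_t\min\{y_k(t),\kappa_m\}$, so that $F_k\in[0,1]$ and $\sum_kF_k\le L$.

\begin{lemma}\label{lem:lb1}
$\E[R(T)]\ge\Delta Tm\kappa_m\big(\frac12-\frac1K\sum_k\E[F_k\mid\sigma_k=1]\big)$.
\end{lemma}
\begin{proof}
Let $n=\min\{m,\sum_k\sigma_k\}$. Beyond the common term $s\|\kappa\|_1$, the best list earns at least $\Delta\sum_{l\le n}\kappa_l$ per round. The learner earns $\Delta$ times
\[
\sum_k\sigma_ky_k(t)\le\sum_{l\le n}(\kappa_l-\kappa_m)+\sum_k\sigma_k\min\{y_k(t),\kappa_m\}.
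\]
The regret is thus at least $\Delta T\kappa_m\E[n-\sum_k\sigma_kF_k]$. Finally, $\E[n]=m-\frac12\E|\sum_k\sigma_k-m|\ge m-\frac12\sqrt m\ge m/2$.
\end{proof}

\paragraph*{Step 3: Changing the measure.}
\begin{lemma}\label{lem:lb2}
$\frac1K\sum_k\E[F_k\mid\sigma_k=1]\le\frac13+\big(4\Delta^2T\|\kappa\|_1/(3sK)\big)^{1/2}$.
\end{lemma}
\begin{proof}
The Bernoulli divergence satisfies $d(p,q)\le(p-q)^2/(q(1-q))$, so $d(ys,y(s+\Delta))\le2y\Delta^2/s$ for $y\in[0,1]$. The chain rule and Pinsker's inequality give
\[
\E[F_k\mid\sigma_k=1]\le\E[F_k\mid\sigma_k=0]+\Big(\frac{\Delta^2}{s}\,\E\Big[\sum_ty_k(t)\,\Big|\,\sigma_k=0\Big]\Big)^{1/2}.
\]
Conditioning on $\sigma_k=0$ multiplies the mean of a nonnegative variable by at most $4/3$. Average over $k$, using Jensen's inequality, $\sum_kF_k\le K/4$ and $\sum_ky_k(t)=\|\kappa\|_1$.
\end{proof}

\subsection{Lower bound for a given layout}

\begin{theorem}\label{th:lb}
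Let $K\ge4L$, $\kappa\in[0,1]^L$ and $s\le1/4$, with $sT\|\kappa\|_1\ge K$. For every algorithm, even one that knows $\kappa$, there is a constant $\theta\in[s,2s]^K$ such that
\[
\E[R(T)]\ge\frac{\sqrt{KG^*}}{240(1+\log L)} .
\]
\end{theorem}
\begin{proof}
Let $G_0=sT\|\kappa\|_1$ and $\Delta=\frac s{14}\sqrt{K/G_0}$. The square root in Lemma~\ref{lem:lb2} is then at most $1/12$. By Lemma~\ref{lem:lb1} and \eqref{eq:m}, the average regret is at least $\Delta Tm\kappa_m/12\ge\sqrt{KG_0}/(168(1+\log L))$. Every instance of the prior has $G^*\le2G_0$.
\end{proof}

\begin{remark}\label{rem:moving}
The rate $\sqrt{KG^*}$ is out of reach if the layout also changes. Let $K\ge4L$ and $T=nL$ with $n\ge K$, and draw items $k_1,\dots,k_L$ independently and uniformly. In the rounds $t\equiv l \pmod L$, take $\kappa=e_l$ and $\theta_k=\frac14+\Delta\mathds 1\{k=k_l\}$, where $\Delta=\frac18\sqrt{K/n}$. On average at least $7L/8$ of the $k_l$ are distinct, and the best list places that many correctly. Comparing with the environment in which $k_l$ has no advantage, Pinsker's inequality shows that the learner places $k_l$ correctly in an expected fraction at most $1/K+1/4\le3/8$ of these rounds. The regret is therefore at least $\Delta T/2=\sqrt{KLT}/16$, although $G^*\le T$.
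\end{remark}

\section{Algorithms}
\label{sec:algo}

We first describe a sampling scheme that turns clicks into optimistic, low-variance estimates of all the rewards $g_{k,l}(t)=\kappa_l\theta_k(t)$. We then feed these estimates to two standard full-information methods. A list is identified with its $K\times L$ incidence matrix. By Birkhoff's theorem, the convex hull $\cP$ of the lists is the set of nonnegative matrices with column sums one and row sums at most one. We denote by $\mathbf u\in\cP$ the matrix with all entries $1/K$, and by $G_u=\E\sum_t\langle\mathbf u,g(t)\rangle$ the reward of uniformly random lists.

\paragraph*{Estimating the rewards}
Algorithm~\ref{alg:estim} devotes a fraction $\gamma$ of the rounds to uniformly random lists. These rounds are far too few to estimate $\kappa$ accurately, but they suffice to group the positions into balanced \emph{classes}. Let $S_l(t)$ be the number of clicks at position $l$ in such rounds before $t$, and let $S_0=\lceil168\Lambda\rceil$. There are $M=\lfloor\log_2T\rfloor+1$ possible classes. Each runs its own copy of Algorithm~\ref{alg:calib}, with its current members as players.

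\begin{algorithm}[hbt]
\caption{-- Sampling and estimation, round $t$}\label{alg:estim}
\begin{algorithmic}[1]\small
\REQUIRE $\gamma\in(0,1)$ and a distribution $q_t$ on lists, determined before the draws of round $t$
\STATE \emph{Admit} each position $l$ for which $S_l(t)$ has just reached $S_0$. It joins class number $\lfloor\log_2(\max_mS_m(t)/S_0)\rfloor$ for good. Obtain the bounds $U_t$ of each class, and set $U_t(l,l)=1$.
\STATE Draw two independent lists $A^1,A^2$, each uniformly with probability $\gamma$ and from $q_t$ otherwise. Let $P(t)\in\cP$ be their common mean.
\STATE Display one of them, chosen by a fair coin, as $A(t)$. If it came from the uniform draw, add its clicks to the counts $S_l$.
\STATE For each item at position $l$ in $A^1$ and $m\ne l$ in $A^2$, with $l,m$ in the same class, report a match $\{l,m\}$. It is won by $l$ if $A^1$ was chosen and $Z_l(t)=1$, and by $m$ if $A^2$ was chosen and $Z_m(t)=1$.
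\STATE Return $\hat g(t)$, given by \eqref{eq:ghat} for admitted positions and equal to zero for the others.
\end{algorithmic}
\end{algorithm}

Given the two lists, a match generated by item $k$ is won by $l$ and by $m$ with probabilities $\kappa_l\theta_k(t)/2$ and $\kappa_m\theta_k(t)/2$. Hence \eqref{eq:balance} holds whatever the adversary does. Each position also takes part in at most two matches. For a position $l$ whose class is currently $\cC$, the estimate is
\begin{equation}\label{eq:ghat}
\hat g_{k,l}(t)=\frac1{P_{k,\cC}(t)}\sum_{m\in\cC}\mathds 1\{A_m(t)=k\}\,Z_m(t)\,U_t(l,m),
\qquad P_{k,\cC}(t)=\sum_{m\in\cC}P_{k,m}(t).
\end{equation}
We set $n_l(t)=|\cC|$ for such a position, and $n_l(t)=L$ before admission. Comparing one item across two positions is the usual way to measure position bias offline \cite{joachims,agarwal}. Confidence bounds on a fixed component are placed inside importance weights in \cite{jin}, for Markov decision processes.

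\begin{proposition}\label{prop:estim}
For any choice of the distributions $q_t$, and any matrices $Q(t)\in\cP$ determined before the draws of round $t$:
\begin{itemize}
\item[(a)] $0\le\hat g_{k,l}(t)\le4K/(\gamma n_l(t))$;
\item[(b)] $\E\sum_t\sum_{k,l}n_l(t)P_{k,l}(t)\hat g_{k,l}(t)^2\le64K(G_u+L)$;
\item[(c)] $\E\sum_t\langle Q(t),g(t)-\hat g(t)\rangle\le CK\Lambda^2/\gamma$;
\item[(d)] $\E\sum_t\langle P(t),\hat g(t)-g(t)\rangle\le4\gamma G_u+CK\rho^{14}\Lambda^3/\gamma$.
\end{itemize}
\end{proposition}

Item (c) says that no competitor is underestimated by much. Item (d), where \eqref{eq:widths} is used, says that the learner's own reward is not overestimated by much. The proof is in Appendix~\ref{app:estim}.

Both algorithms below tune $\gamma$ from the observed clicks. Given a complexity parameter $\Psi$, let $B=K(\Psi+\rho^{14}\Lambda^3)$. Epoch $i=0,1,\dots$ restarts everything with $\gamma=2^{-i}/40$, and it ends with the round in which its own click count reaches $4^iB$.

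\paragraph*{\OMD}
The first algorithm is entropic mirror descent on $\cP$, as in \cite{helmbold,kale}, with one learning rate per position. Let $\cP_\gamma=(1-\gamma)\cP+\gamma\mathbf u$ and $\eta_l(t)=\gamma n_l(t)/(4K)$. Starting from $P(1)=\mathbf u$, set
\begin{equation}\label{eq:omd}
P(t+1)=\argmax_{Q\in\cP_\gamma}\Big\{\langle Q,\hat g(t)\rangle-\sum_{l=1}^L\frac{\KL(Q_l,P_l(t))}{\eta_l(t)}\Big\},
\end{equation}
where $Q_l$ is the $l$-th column of $Q$. The distribution $q_t$ is a Birkhoff decomposition of $(P(t)-\gamma\mathbf u)/(1-\gamma)$. A round requires one convex program in $KL$ variables and polynomially many further operations. The algorithm takes an integer $\Upsilon\ge1$ and uses $\Psi=\Upsilon\rho\Lambda^2$.

\begin{theorem}\label{th:omd}
For every layout $\kappa\in[0,1]^L$ and every adversary, \OMD\ with $\Upsilon=1$ satisfies
\[
\E[R(T)]\le C\rho^7\Lambda^{3/2}\sqrt{KG^*}\le C\rho^7\Lambda^{3/2}\sqrt{KT\|\kappa\|_1}.
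\]
For general $\Upsilon$, consider any fixed sequence of lists that changes at most $\Upsilon-1$ times, and let $G$ be its expected reward. Then $G-\E[N(T)]\le C\sqrt{KG(\Upsilon\rho\Lambda^2+\rho^{14}\Lambda^3)}$.
\end{theorem}

In view of Theorem~\ref{th:lb}, a single algorithm is minimax optimal up to logarithms for all layouts and all levels of click rate at once, provided that $K\ge4L$. By Remark~\ref{rem:moving}, the assumption that the layout is fixed cannot be dropped.

\paragraph*{\EXP}
When the content is renewed quickly, a more natural competitor is a ranking policy, which uses features of the current items and user. Let $\Pi$ be a finite set of experts, each of which proposes a list $\pi(t)$ before the draws of round $t$. We add one expert that always proposes a uniformly random list, so that its matrix is $\mathbf u$. As in Exp4 \cite{auer}, $q_t$ follows expert $\pi$ with probability proportional to $\exp(\eta\sum_{s<t}\langle\pi(s),\hat g(s)\rangle)$. We take $\eta=\gamma/(4KM)$ and $\Psi=\Lambda\log(|\Pi|+1)$.

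\begin{theorem}\label{th:exp}
Let $G_\Pi=\max_{\pi\in\Pi}\E\sum_t\langle\pi(t),g(t)\rangle$. For every layout and every adversary, \EXP\ satisfies
\[
G_\Pi-\E[N(T)]\le C\sqrt{KG_\Pi\big(\Lambda\log(|\Pi|+1)+\rho^{14}\Lambda^3\big)} .
\]
\end{theorem}

No expert is assumed to model the clicks correctly. The bound is $\tilde O(\sqrt{KLT\log(|\Pi|+1)})$, against $\tilde O(L\sqrt{KT\log|\Pi|})$ in \cite{kale}. Theorems~\ref{th:omd} and~\ref{th:exp} are proved in Appendix~\ref{app:regret}.

\section*{Conclusion}

In the worst case, what makes the PBM easier than a general matching problem is that the position bias is stable. Knowing it in advance is worth at most logarithmic factors, however the content evolves. Our constants and logarithmic exponents are large, and we do not claim that Algorithm~\ref{alg:calib} is competitive on short lists. It would be interesting to find a simpler estimator with property \eqref{eq:widths}, and to combine our guarantee with logarithmic regret when the content happens to be stationary.

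\appendix

\section{Proof of Theorem~\ref{th:calib}}
\label{app:calib}

\subsection{Concentration within blocks}

A block is indexed by its cluster $(j,y)$, its owner $l$ and a rank $r<r_{\max}$. There are at most $JL^2r_{\max}\le2744\,TL^5$ such indices. For a given index, let $\ell$ be the number of losses filed so far, and let $Y=\sum_{i\le h}\kappa_{m_i}/\kappa_l$ be the weighted number of wins. We freeze both quantities from the first round at which $V(t)$ is not balanced.

The matches filed in a block are determined before their outcomes are seen. The increments of $\ell$ and $Y$ in a round lie in $[0,8]$, and by \eqref{eq:balance} they have the same conditional mean. Let $\bar\ell$ be the running sum of these means. Apply Lemma~\ref{lem:chernoff} with $\lambda=\xi_j/5\le10^{-5}$, for which $8\Lambda/\lambda=\lambda D_j$. Except with probability $4e^{-\Lambda}\cdot2744\,TL^5\le T^{-4}$, all blocks satisfy at all times
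\[
|\ell-\bar\ell|\le\lambda(\bar\ell+D_j),\qquad |Y-\bar\ell|\le\lambda(\bar\ell+D_j).
\]
We work on this event, up to the end of a round $t$ at which $V(t)$ is balanced. The earlier sets are subsets of $V(t)$, so they are balanced too.

The two inequalities give $|Y-\ell|\le2\lambda(\ell+D_j)/(1-\lambda)$. At a promotion we have $\ell\ge D_j$, and hence
\begin{equation}\label{eq:block}
|\log(Y/\ell)|\le\xi_j .
\end{equation}
At all times $\ell<D_j+2\le1.01D_j$, so $Y\le1.1D_j$ and $h\le4Y\le4.4D_j$. A block therefore never holds more than $6D_j$ decided matches.

\subsection{Accuracy of the estimates}

In a given cluster, let $v_l=\kappa_l/\tilde\kappa_l$ for each member $l$. The vectors $x^{l,r}$ are supported on the members, so $\langle x^{l,r},v\rangle$ is well defined.

\begin{lemma}\label{lem:accuracy}
For every $j\ge1$:
\begin{itemize}
\item[(i)] in each cluster $(j,y)$, $\max v/\min v\le\min\{4,\,1+7\cdot2^{-j}\}$;
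\item[(ii)] in each cluster $(j,y)$, $|\log(\langle x^{l,r},v\rangle/\kappa_l)|\le r\xi_j$;
\item[(iii)] for each $\{l,m\}\in\Gamma_j$, $|\log(\hat\kappa_j(l,m)\kappa_m/\kappa_l)|\le\epsilon_j$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=1$ we have $\tilde\kappa_l=1$, and (i) holds because $V(t)$ is balanced. For $j\ge2$, claim (iii) at level $j-1$ gives $|\log(v_l/\kappa_y)|\le\rho\epsilon_{j-1}=2^{1-j}$. Thus $\max v/\min v\le\exp(2^{2-j})$, and (i) follows from $e^z\le1+\frac74z$ on $[0,1]$.

Claim (ii) is exact for $r=0$. If it holds at rank $r$, then
\[
\frac{\langle x^{l,r+1},v\rangle}{\kappa_l}\in\Big(\frac12+\frac Y{2\ell}\Big)\big[e^{-r\xi_j},e^{r\xi_j}\big],
\]
and \eqref{eq:block} gives it at rank $r+1$.

For (iii), consider the cluster and rank $r$ used to certify the pair. By (ii),
\begin{equation}\label{eq:mass}
\left|\log\left(\frac{\|x^{l,r}\|_1}{\|x^{m,r}\|_1}\cdot\frac{\langle\nu^{l,r},v\rangle}{\langle\nu^{m,r},v\rangle}\cdot\frac{\kappa_m}{\kappa_l}\right)\right|\le2r\xi_j\le\frac{\epsilon_j}2 .
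\end{equation}
The two inner products are at least $\min v$ and differ by at most $\delta(\max v-\min v)$. By (i), the logarithm of their ratio is at most $7\delta2^{-j}=\epsilon_j/2$ in absolute value.
\end{proof}

For a pair of level $j\ge1$, (iii) and $\kappa_l/\kappa_m\le4$ yield
\[
0\le U_t(l,m)-\kappa_l/\kappa_m\le4(e^{2\epsilon_j}-1)\le14\epsilon_j\le14\cdot2^{-j}.
\]
At level $0$ the difference lies in $[0,4]$. This proves \eqref{eq:valid}.

\subsection{Controlling the ranks}

\begin{lemma}\label{lem:entropy}
In every cluster, the Shannon entropy satisfies $H(\nu^{l,r})\ge r\delta^2/14$. Consequently no member reaches rank $r_{\max}$.
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. Assume the claim at rank $r$, and consider the promotion of $l$ to rank $r+1$. By \eqref{eq:block} we have $h\ge1$, so we may write
\[
x^{l,r+1}=\sum_{i=1}^h\Big(\frac{x^{l,r}}{2h}+\frac{x^{m_i,r}}{2\ell}\Big).
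\]
Inequality \eqref{eq:mass} uses only (ii), so it holds for any two members of rank at least $r$. Up to a factor $e^{\pm2r\xi_j}$, the mass of the second vector in the $i$-th bracket, divided by that of the first, is therefore
\[
\frac Y\ell\cdot\frac{\kappa_{m_i}}{\frac1h\sum_{i'}\kappa_{m_{i'}}}\cdot\frac{\langle\nu^{l,r},v\rangle}{\langle\nu^{m_i,r},v\rangle}.
\]
The last two factors lie in $[1/4,4]$, and $(2r+1)\xi_j\le1/4$. Since $16e^{1/4}\le21$, the normalized bracket equals $\alpha\nu^{l,r}+(1-\alpha)\nu^{m_i,r}$ for some $\alpha\in[1/22,21/22]$.

When this match was filed, the pair had just failed the certification test in this cluster, at rank $r$. Hence $\TV(\nu^{l,r},\nu^{m_i,r})>\delta$. By Lemma~\ref{lem:concave}, the normalized bracket has entropy at least
\[
r\delta^2/14+2\alpha(1-\alpha)\delta^2\ge(r+1)\delta^2/14.
\]
As $\nu^{l,r+1}$ is a mixture of the normalized brackets, concavity completes the induction. At rank $r_{\max}$ the entropy would be at least $1/(14\delta)=\rho>\log L$, which is impossible.
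\end{proof}

It follows that, in any cluster $(j,y)$, at most $6r_{\max}D_j$ decided matches are ever filed with a given member.

\subsection{Counting the matches of each level}

Fix $j\ge1$ and let $n=|V(t)|$. Let $N_j$ be the number of decided matches, up to round $t$, that had level $j-1$ when they were played. A player may belong to as many as $n$ clusters, so a direct count would be quadratic in $n$. We count with weights instead.

Let $\cN_s(l)$ be the ball of radius $s$ around $l$ in $\Gamma_{j-1}$. It grows with time. If $y$ is the $i$-th player to enter it, with ties broken arbitrarily, set $\omega_s(l,y)=1/i$. Set $\omega_s(l,y)=0$ if $y$ has not entered by round $t$. Let $\omega=\sum_{s=1}^\rho\omega_s$. Then
\[
\sum_y\omega(l,y)\le\rho(1+\log L)\le2\rho^2,
\]
and $\omega(l,y)\ge1/|\cN_s(l)|$ at any time at which $y\in\cN_s(l)$, for $1\le s\le\rho$.

Consider one of the $N_j$ matches, say $\{l,m\}$. Let $z_s=\max\{|\cN_s(l)|,|\cN_s(m)|\}$ at the time it is played. Since $z_0=1$ and $z_\rho\le L\le2^\rho$, some $s\in\{1,\dots,\rho\}$ has $z_s\le2z_{s-1}$. The players $l$ and $m$ are adjacent in $\Gamma_{j-1}$, so
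\[
\cN_s(l)\cap\cN_s(m)\supset\cN_{s-1}(l)\cup\cN_{s-1}(m),
\]
and this intersection has at least $z_s/2$ elements. For each such element $y$, cluster $(j,y)$ contains both players. The match is filed there with one of them, say $f(y)$, and $\omega(f(y),y)\ge1/z_s$. The filings of each match thus have total weight at least $1/2$. Summing over matches gives
\[
\frac{N_j}2\le6r_{\max}D_j\sum_{l,y}\omega(l,y)\le12\,n\rho^2r_{\max}D_j,
\qquad\text{that is,}\qquad N_j\le Cn\rho^{13}\Lambda4^j .
\]
There are at most $nT$ matches of level $J$. Therefore
\[
\sum_{s\le t}W(s)\le196\Big(\sum_{j=1}^J4^{1-j}N_j+4^{-J}nT\Big)\le Cn\rho^{13}\Lambda J,
\]
which proves \eqref{eq:widths} because $J\le\Lambda$. \qed

\section{Proof of Proposition~\ref{prop:estim}}
\label{app:estim}

Let $\bar\theta(t)=\frac1K\sum_k\theta_k(t)$, so that $G_u=\E\sum_t\bar\theta(t)\|\kappa\|_1$. Let $\Theta(t)=\gamma\sum_{s<t}\bar\theta(s)$. We omit the argument $t$ when it is clear.

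\subsection{Controlling the classes}

The increment of $S_l$ at round $t$ has conditional mean $\gamma\kappa_l\bar\theta(t)$. By Lemma~\ref{lem:chernoff}, except with probability $2Le^{-\Lambda}$, for all $l$ and $t$,
\begin{equation}\label{eq:coarse}
|S_l(t)-\kappa_l\Theta(t)|\le\kappa_l\Theta(t)/12+12\Lambda .
\end{equation}
This has three consequences. If $S_l<S_0$, then $\kappa_l\Theta\le2S_0$. If $S_l\ge S_0$, then $\kappa_l\Theta\ge144\Lambda$. If $\kappa_l\Theta\ge144\Lambda$, then $S_l/(\kappa_l\Theta)\in[5/6,7/6]$.

Write $\kappa_{\max}=\max_m\kappa_m$. When $l$ is admitted we have $S_l=S_0$, and both $S_0/(\kappa_l\Theta)$ and $\max_mS_m/(\kappa_{\max}\Theta)$ lie in $[5/6,7/6]$. If $l$ joins class number $c$, it follows that
\[
\tfrac57\,2^c\le\kappa_{\max}/\kappa_l\le\tfrac75\,2^{c+1}.
\]
Since $2(7/5)^2<4$, every class is balanced.

Let $\mathcal E$ be the event that \eqref{eq:coarse} holds and that the conclusions of Theorem~\ref{th:calib} hold for all $M$ classes. Its complement has probability at most $2Le^{-\Lambda}+MT^{-4}\le1/T$. Call round $t$ \emph{good} if \eqref{eq:coarse} holds up to time $t$ and \eqref{eq:valid} holds at time $t$ in every class. This is determined before the draws of round $t$. All rounds are good on $\mathcal E$, so the expected number of other rounds is at most one. In a good round, writing $\kappa_\cC=\max_{m\in\cC}\kappa_m$,
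\begin{equation}\label{eq:classes}
\sum_\cC|\cC|\,\kappa_\cC\le4\|\kappa\|_1 .
\end{equation}
Moreover, for $l\in\cC$, \eqref{eq:valid} gives
\begin{equation}\label{eq:bias}
0\le\E_t[\hat g_{k,l}]-g_{k,l}\le\frac{\theta_k}{P_{k,\cC}}\sum_{m\in\cC\setminus\{l\}}P_{k,m}\,\kappa_m\,w_t(l,m).
\end{equation}

\subsection{Range and second moment}

At most one term of the sum in \eqref{eq:ghat} is nonzero. Since $U_t\le4$ and $P_{k,\cC}\ge\gamma|\cC|/K$, we obtain (a). Similarly, $\E_t[\hat g_{k,l}^2]\le16\theta_k\kappa_\cC/P_{k,\cC}$ for $l\in\cC$, so that
\[
\E_t\sum_{k,l}n_lP_{k,l}\hat g_{k,l}^2\le16K\bar\theta\sum_\cC|\cC|\,\kappa_\cC .
\]
The right-hand side is at most $64K\bar\theta\|\kappa\|_1$ in a good round, by \eqref{eq:classes}, and at most $16KL$ in any round. This gives (b).

\subsection{Underestimation of a competitor}

In a good round, \eqref{eq:bias} shows that only positions not yet admitted are underestimated. They satisfy $\kappa_l\le\min\{1,2S_0/\Theta(t)\}$. The row sums of $Q(t)$ are at most one, and $\Theta(t+1)\le\Theta(t)+1$. Hence
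\[
\E_t\langle Q(t),g-\hat g\rangle\le K\bar\theta\min\Big\{1,\frac{2S_0}{\Theta(t)}\Big\}
\le K\bar\theta\,\frac{2S_0+2}{\Theta(t)+2}
\le\frac{4KS_0}\gamma\cdot\frac{\Theta(t+1)-\Theta(t)}{1+\Theta(t+1)} .
\]
These bounds sum to at most $4KS_0\log(1+T)/\gamma$. Any other round contributes at most $L$. This gives (c).

\subsection{Overestimation of the learner}

In a good round, \eqref{eq:bias} gives
\[
\E_t\langle P,\hat g-g\rangle\le\sum_\cC\sum_k\theta_k\sum_{l\ne m\in\cC}P_{k,l}P_{k,m}\,\kappa_m\,\frac{w_t(l,m)}{P_{k,\cC}},
\]
where the inner sum is over ordered pairs. We split the last factor using
\[
\frac{w}{P_{k,\cC}}\le\frac{\gamma|\cC|}{KP_{k,\cC}^2}+\frac{K}{4\gamma|\cC|}\,w^2 .
\]
The first part contributes at most $\gamma\bar\theta\sum_\cC|\cC|\kappa_\cC\le4\gamma\bar\theta\|\kappa\|_1$.

For the second part, item $k$ is at position $l$ in $A^1$ and $m$ in $A^2$ with probability $P_{k,l}P_{k,m}$. The match is then decided with probability $\theta_k(\kappa_l+\kappa_m)/2$. Let $W_\cC(t)$ be the quantity $W(t)$ of Theorem~\ref{th:calib} for class $\cC$. By symmetry of the widths,
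\[
\E_t[W_\cC(t)]=\sum_k\theta_k\sum_{l\ne m\in\cC}P_{k,l}P_{k,m}\,\kappa_m\,w_t(l,m)^2 .
\]
A round that is not good contributes at most $4L$, because $\E_t[\hat g_{k,l}]\le4$. Altogether,
\begin{equation}\label{eq:over}
\E\sum_t\langle P,\hat g-g\rangle\le4\gamma G_u+4L+\frac K{4\gamma}\sum_\cC\E\sum_t\frac{W_\cC(t)}{|\cC(t)|},
\end{equation}
where $\cC(t)$ is the set of members at round $t$, and rounds with $\cC(t)=\emptyset$ are omitted.

On $\mathcal E$, \eqref{eq:widths} shows that the rounds with $|\cC(t)|\le i$ have $\sum W_\cC(t)\le\beta i$. Since $\frac1n=\frac1L+\sum_{i=n}^{L-1}\frac1{i(i+1)}$, we get
\[
\sum_t\frac{W_\cC(t)}{|\cC(t)|}\le\beta+\sum_{i=1}^{L-1}\frac\beta{i+1}\le2\rho\beta .
\]
Outside $\mathcal E$ this sum is at most $196T$. There are $M\le\Lambda$ classes, so the last term of \eqref{eq:over} is at most $K\Lambda(2\rho\beta+196)/(4\gamma)$. This gives (d). \qed

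\section{Regret analysis for \OMD\ and \EXP\ (Theorems~\ref{th:omd} and~\ref{th:exp})}
\label{app:regret}

We first fix $\gamma\in[1/(80T),1/40]$ and ignore the restarts. Let $X(t)$ be either the competitor's list at round $t$ or the constant matrix $\mathbf u$. Set $Q(t)=(1-\gamma)X(t)+\gamma\mathbf u$.

\subsection{Regret for the estimated rewards}

We claim that both algorithms satisfy, on every trajectory,
\begin{equation}\label{eq:full}
\sum_t\langle Q(t)-P(t),\hat g(t)\rangle\le\frac{CK\Psi}\gamma+\frac\gamma{4K}\sum_t\sum_{k,l}n_l(t)P_{k,l}(t)\hat g_{k,l}(t)^2 .
\end{equation}

\paragraph*{\OMD:}
Let $\mathcal D_t(Q,P)=\sum_l\KL(Q_l,P_l)/\eta_l(t)$. First-order optimality in \eqref{eq:omd} gives, for $Q\in\cP_\gamma$,
\[
\langle Q-P(t+1),\hat g(t)\rangle\le\mathcal D_t(Q,P(t))-\mathcal D_t(Q,P(t+1))-\mathcal D_t(P(t+1),P(t)).
\]
By Proposition~\ref{prop:estim}(a), $0\le\eta_l\hat g_{k,l}\le1$. The variational formula for the divergence, applied to each column, and the inequality $e^z\le1+z+z^2$ on $[0,1]$ give
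\begin{align*}
\langle P(t+1)-P(t),\hat g\rangle-\mathcal D_t(P(t+1),P(t))
&\le\sum_l\frac1{\eta_l}\log\Big(\sum_kP_{k,l}(t)e^{\eta_l\hat g_{k,l}}\Big)-\langle P(t),\hat g\rangle\\
&\le\sum_{k,l}\eta_lP_{k,l}(t)\hat g_{k,l}^2 .
\end{align*}
Adding the two inequalities produces the last term of \eqref{eq:full}. It remains to sum $\mathcal D_t(Q,P(t))-\mathcal D_t(Q,P(t+1))$ over each of the at most $\Upsilon$ intervals on which $Q(t)$ is constant.

All column divergences lie in $[0,\log(K/\gamma)]\subset[0,\Lambda]$. The sequence $1/\eta_l(t)$ is constant until $l$ is admitted, may rise at that time, and is non-increasing afterwards. By summation by parts, column $l$ contributes at most $\Lambda\max_t1/\eta_l(t)$ on each interval. The $i$-th position to join a class always has $n_l\ge i$, and a position that is never admitted has $n_l=L$. Thus
\[
\sum_l\max_t\frac1{\eta_l(t)}\le\frac{4K}\gamma\big(1+M(1+\log L)\big)\le\frac{CK\rho\Lambda}\gamma ,
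\]
and \eqref{eq:full} holds with $\Psi=\Upsilon\rho\Lambda^2$.

\paragraph*{\EXP:}
The sum of $1/n_l(t)$ over admitted positions is the number of nonempty classes, which is at most $M$. For any $X\in\cP$, Proposition~\ref{prop:estim}(a) and the Cauchy--Schwarz inequality therefore give
\[
0\le\eta\langle X,\hat g\rangle\le1,\qquad\langle X,\hat g\rangle^2\le M\sum_{k,l}n_lX_{k,l}\hat g_{k,l}^2 .
\]
Let $\bar X(t)$ be the mean of $q_t$. Using $e^z\le1+z+z^2$ again, the logarithm of the total weight of the experts increases at round $t$ by at most $\eta\langle\bar X,\hat g\rangle+\eta^2M\sum_{k,l}n_l\bar X_{k,l}\hat g_{k,l}^2$. Comparing with the weight of a single expert yields
\[
\sum_t\langle X(t)-\bar X(t),\hat g(t)\rangle\le\frac{\log(|\Pi|+1)}\eta+\eta M\sum_t\sum_{k,l}n_l\bar X_{k,l}\hat g_{k,l}^2 .
\]
Multiply by $1-\gamma$ and use $P=(1-\gamma)\bar X+\gamma\mathbf u$. This gives \eqref{eq:full} with $\Psi=\Lambda\log(|\Pi|+1)$.

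\subsection{Regret for a fixed exploration rate}

Let $G_X=\E\sum_t\langle X(t),g(t)\rangle$, and note that $\E[N(T)]=\E\sum_t\langle P(t),g(t)\rangle$. We decompose
\[
\langle Q-P,g\rangle=\langle Q,g-\hat g\rangle+\langle Q-P,\hat g\rangle+\langle P,\hat g-g\rangle .
\]
The first term is controlled by Proposition~\ref{prop:estim}(c), the second by \eqref{eq:full} and (b), and the third by (d). We obtain
\[
(1-\gamma)G_X+\gamma G_u-\E[N(T)]\le20\gamma G_u+CB/\gamma .
\]
Taking $X=\mathbf u$ and using $\gamma\le1/40$ gives $G_u\le2\E[N(T)]+CB/\gamma$. Now take for $X$ the competitor, whose reward we call $G$, and substitute this bound. It follows that $(1-\gamma)G\le(1+38\gamma)\E[N(T)]+CB/\gamma$, and hence
\begin{equation}\label{eq:fixed}
G-\E[N(T)]\le40\gamma\,\E[N(T)]+CB/\gamma .
\end{equation}

\subsection{Summing over epochs}

Epoch $i\ge1$ starts only if $4^{i-1}B\le N(T)\le LT$. Since $B\ge L$, its exploration rate lies in $[1/(80T),1/40]$. An epoch collects at most $4^iB+L\le2\cdot4^iB$ clicks.

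Condition on the history at the start of epoch $i$. Consider the adversary that agrees with the true one during the epoch and plays $\theta=0$ afterwards, for $T$ rounds in all. This adversary is admissible, because the end of the epoch is determined by past clicks and the time. Applying \eqref{eq:fixed} to it bounds the conditional expected regret of the epoch by $CB2^i$.

The sum of $2^i$ over the epochs that start is at most $2+4\sqrt{N(T)/B}$. By Jensen's inequality,
\[
G-\E[N(T)]\le C\Big(B+\sqrt{B\,\E[N(T)]}\Big).
\]
We may assume that $\E[N(T)]\le G$, since otherwise there is nothing to prove. If $G\ge B$, the right-hand side is at most $C\sqrt{BG}$. If $G<B$, the regret is at most $G\le\sqrt{BG}$. Substituting the two values of $B$ proves both theorems. \qed

\section{Lemmas}

We record two standard facts.

\begin{lemma}\label{lem:chernoff}
Let $X_t\in[0,b]$ be adapted to a filtration, with conditional means $\bar X_t$, and let $\lambda\in(0,1]$. With probability at least $1-2e^{-\Lambda}$, for all $t$,
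\[
\Big|\sum_{s\le t}(X_s-\bar X_s)\Big|\le\lambda\sum_{s\le t}\bar X_s+\frac{b\Lambda}\lambda .
\]
\end{lemma}
\begin{proof}
Since $e^z\le1+z+z^2$ on $[-1,1]$, the conditional mean of $e^{\pm\lambda X_t/b}$ is at most $e^{(\pm\lambda+\lambda^2)\bar X_t/b}$. Hence the two processes $\exp\big(b^{-1}\sum_{s\le t}[\pm\lambda(X_s-\bar X_s)-\lambda^2\bar X_s]\big)$ are nonnegative supermartingales started at one. By Ville's inequality, each ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.
\end{proof}

\begin{lemma}\label{lem:concave}
For probability vectors $p,q$ and $\alpha\in[0,1]$,
\[
H(\alpha p+(1-\alpha)q)\ge\alpha H(p)+(1-\alpha)H(q)+2\alpha(1-\alpha)\TV(p,q)^2 .
\]
\end{lemma}
\begin{proof}
Let $\mu=\alpha p+(1-\alpha)q$. Then $H(\mu)-\alpha H(p)-(1-\alpha)H(q)=\alpha\KL(p,\mu)+(1-\alpha)\KL(q,\mu)$. Apply Pinsker's inequality, with $\TV(p,\mu)=(1-\alpha)\TV(p,q)$ and $\TV(q,\mu)=\alpha\TV(p,q)$.
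\end{proof}

\end{document}
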